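\documentclass[acmsmall,nonacm]{acmart}
\usepackage[vlined,boxed,linesnumbered]{algorithm2e}

\newcommand{\iso}{\mathsf{iso}}
\newcommand{\bis}{\mathsf{bis}}
\newcommand{\hm}{\mathsf{hom}}
\newcommand{\spn}{\mathsf{span}}
\newcommand{\Span}{\mathsf{Span}}
\newcommand{\spantl}{\mathsf{SpanTL}}
\newcommand{\red}{\mathsf{red}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\IsoA}{\sharp\mathsf{IsoNFTA}}
\newcommand{\BisA}{\sharp\mathsf{BisNFTA}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Approximation Dichotomies for Counting the Unordered Outputs of Alternating Logspace Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The class $\spantl$, introduced by Calautti, Livshits, Pieris, and Schneider for operational consistent query answering, counts the distinct trees output by certain alternating machines. Its approximation scheme distinguishes trees that differ only in the order of siblings. We ask what can be approximated when outputs are instead compared up to isomorphism (as nested bags), bisimilarity (as nested sets), or homomorphic equivalence (as queries). We consider logspace machines with computations of polynomial size, and classes of such machines given by a subsequence-closed set of quantifier patterns, including $\exists$, that are permitted between two output nodes. If $\mathrm{RP}\neq\mathrm{NP}$, then every machine in such a class admits an FPRAS precisely when some pattern $\forall^k\exists\forall$ is forbidden, for isomorphism; when some pattern $\forall^k$ is forbidden, for bisimilarity; and when $\forall$ is forbidden, for homomorphic equivalence. The algorithms are unconditional. The main tool is an FPRAS for the number of non-isomorphic trees accepted by a non-deterministic tree automaton of unbounded arity, given a unary bound on the size of all accepted trees.
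\end{abstract}

\keywords{approximation schemes, alternating Turing machines, unordered trees, tree automata, bisimulation, operational repairs}

\maketitle

\section{Introduction}

Alternating Turing machines with output were introduced by Calautti, Livshits, Pieris, and Schneider~\cite{CLPS24} in order to count the operational repairs of a database that entail a query. A computation of such a machine outputs a labeled tree, and the class $\spantl$ consists of the functions that count the distinct outputs of a \emph{well-behaved} machine. Well-behavedness has three parts: computations have polynomial size, the space is logarithmic, and the number of universal steps between two output nodes is bounded by a constant. A fully polynomial-time randomized approximation scheme (FPRAS) for this class is derived in~\cite{CLPS24} from the one for tree automata~\cite{ACJR21}.

When are two outputs distinct? The branches of a universal step run in parallel, and the definition of output in~\cite{CLPS24} puts no order on siblings. Tree automata, however, accept ordered trees. If we forget the order, three notions of equality familiar from databases present themselves. Two trees are the same nested bag if they are isomorphic. They are the same nested set if they are bisimilar. They are equivalent conjunctive queries if each maps homomorphically to the other~\cite{ChMe77}. The choice has a large effect on the count.

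\begin{example}\label{ex:four}
Consider a machine that outputs a node labeled $c$ and then splits universally into three branches. Each branch chooses between producing a leaf $a$ and producing a node $a$ with a child $b$. There are $8$ ordered outputs. Up to isomorphism there are $4$, since only the number of $b$'s matters. Up to bisimilarity there are $3$, since repeated children do not matter. Up to homomorphic equivalence there are $2$, since only the presence of a $b$ matters. Repeating this along a path of $n$ nodes labeled $c$ gives a well-behaved machine with counts $8^n$, $4^n$, $3^n$, and $2^n$.
\end{example}

In particular, the reduction to tree automata in~\cite{CLPS24} is count-preserving when outputs are read as ordered trees, but not when they are read as unordered ones. The ordered reading suffices for the application to repairs, where the order of siblings is dictated by the query. Our goal is to determine which machines admit an FPRAS under the other three readings, and whether the bound on universal steps is needed.

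\subsection{Our Contributions}

The \emph{pattern} of a path between two output nodes is the word over $\{\exists,\forall\}$ that lists its branching steps. We keep the first two parts of well-behavedness, and replace the third by an arbitrary set $\Pi$ of permitted patterns that contains $\exists$ and is closed under subsequences. Assuming $\mathrm{RP}\neq\mathrm{NP}$, we obtain the following classification.

\medskip
\begin{center}
\begin{tabular}{ll}
\hline
Outputs are compared up to & All machines with patterns in $\Pi$ admit an FPRAS iff\\
\hline
isomorphism & $\forall^k\exists\forall\notin\Pi$ for some $k$\\
bisimilarity & $\forall^k\notin\Pi$ for some $k$\\
homomorphic equivalence & $\forall\notin\Pi$\\
\hline
\end{tabular}
\end{center}
\medskip

\noindent Thus, $\spantl$ admits an FPRAS also under its literal, unordered definition. In that case one can even add a universal block of unbounded length, but not a further alternation back to $\forall$. For nested sets, the restriction chosen in~\cite{CLPS24} is exactly the frontier.

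The closest earlier algorithms concern ordered objects. Meel and de Colnet~\cite{MdC26} gave an FPRAS for context-free languages, which has since been simplified and accelerated~\cite{VaEi26,SuMe26}. From it, Hecher and Lanzinger~\cite{HeLa25} obtained an FPRAS for alternating logspace transducers with polynomial-size computations and ordered outputs, with no bound on universal steps. The table shows that this extends to none of the three unordered readings. De Colnet, Meel, and Mathur~\cite{dCMM26} count the words of a regular language up to commutations over a fixed alphabet, whereas here the objects that commute are subtrees drawn from exponentially large sets. For unordered trees, exact counting is $\sharp$P-hard already for the subtrees of a given tree~\cite{GoJe00}, and the dependence of the membership problem on the nesting of choices has been studied for probabilistic XML~\cite{Ama14}.

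Our main technical task is to count the non-isomorphic trees accepted by an automaton of unbounded arity. We list the trees that are likely to be repeated among siblings, and represent all others by a weighted sample that preserves the weight of every union of state languages. The multisets of children of one transition are then counted as the volume of a single polytope. The bisimilarity case is reduced to this one.

Several ingredients are borrowed. Weighted bottom-up summaries appear in~\cite{BCFM26,VaEi26}, and overlaps are removed as in~\cite{KLM89}. Our replacement arguments are in the spirit of the mutation argument of~\cite{MdC26}. The volume formula and the subdivision that we use are due to Postnikov~\cite{Pos09}. The lower bound for bisimilarity adapts a vertex cover argument from~\cite{ABM20}, and the one for homomorphic equivalence follows an idea used for containment of tree patterns~\cite{MiSu04}.

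\section{Preliminaries}

We write $[n]$ for $\{1,\ldots,n\}$. For a real-valued function or vector $y$ and a set $Y$ of its arguments, $y(Y)$ is the sum of its values on $Y$. Multisets are functions into $\mathbb{N}$.

\para{Trees.} Trees are finite, rooted, node-labeled, and unordered, and isomorphic trees are identified. The \emph{subtree} at a node consists of that node and all its descendants. We write $a\tr{t_1,\ldots,t_d}$, or $a\tr{\beta}$ for a multiset $\beta$, for the tree with root label $a$ and the given subtrees at the children of the root. Two distinct siblings with equal subtrees are \emph{twins}, and a tree without twins is \emph{reduced}. The \emph{reduct} $\red(a\tr{t_1,\ldots,t_d})$ has root label $a$ and one child for each distinct tree among $\red(t_1),\ldots,\red(t_d)$. Two trees are \emph{bisimilar} if they have the same reduct. We write $t\to t'$ if some map from the nodes of $t$ to those of $t'$ preserves the root, the labels, and the child relation. Two trees are \emph{homomorphically equivalent} if $t\to t'$ and $t'\to t$.

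\para{Tree Automata.} A non-deterministic finite tree automaton (NFTA) is a tuple $A=(S,\Lambda,s_0,\Delta)$, where $\Delta$ is an explicit list of transitions $\tau=(q,a,(q_1,\ldots,q_d))$ with $q,q_j\in S$, $a\in\Lambda$, and $d\geq0$. We call $q$ the \emph{head} and $d$ the \emph{arity} of $\tau$. The sets $U(\tau)$ and $U(q)$ are the least ones such that
\[
U(\tau)=\{a\tr{t_1,\ldots,t_d}\mid t_j\in U(q_j)\text{ for }j\in[d]\}
\]
and $U(q)$ is the union of the sets $U(\tau)$ with head $q$. Let $U(A)=U(s_0)$, let $U(T)=\bigcup_{q\in T}U(q)$ for $T\subseteq S$, and let $R(q)=\{\red(t)\mid t\in U(q)\}$. A \emph{run} is a derivation of a tree according to these rules; it assigns a state to each node. Membership in $U(\tau)$ and $U(q)$ is decidable in polynomial time, by solving one bipartite matching problem per node and transition, bottom-up.

\para{Alternating Turing Machines with Output.} We recall the model of~\cite{CLPS24}. An ATO is an alternating Turing machine with an additional write-only labeling tape. Some states, including the initial one, are \emph{labeling}, and the labeling tape is erased on leaving such a state. A \emph{computation} on input $w$ is a finite tree of configurations whose root is the initial configuration and whose leaves are halting. An existential node has one of its successors as its child, and a universal node has all of them. The computation is accepting if all its leaves are. Its \emph{output} has one node for each labeling node. This node carries the content of the labeling tape, and its parent is the nearest labeling proper ancestor. Outputs of accepting computations are \emph{valid}.

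We call an ATO \emph{bounded} if its computations have size polynomial in $|w|$ and use $O(\log|w|)$ cells of the working and labeling tapes. It is \emph{well-behaved} if, in addition, every path of non-labeling nodes has $O(1)$ universal nodes.

\para{Approximation Schemes.} An FPRAS for $f$ takes $w$, $\epsilon$, and $\delta$, runs in time polynomial in $|w|$, $1/\epsilon$, and $\log(1/\delta)$, and returns a value in $(1\pm\epsilon)f(w)$ with probability at least $1-\delta$. By taking medians, success probability $3/4$ suffices. We always assume $\epsilon\leq1/2$.

\section{Counting Outputs up to Equivalence}

For an ATO $M$, let $\spn^\iso_M(w)$, $\spn^\bis_M(w)$, and $\spn^\hm_M(w)$ be the numbers of valid outputs on $w$ up to isomorphism, bisimilarity, and homomorphic equivalence, respectively. A configuration is \emph{branching} if it has at least two successors.

\begin{definition}[\textbf{Pattern}]
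A \emph{segment} is a downward path in a computation in which no node, except possibly the first, is labeling. Its \emph{pattern} is the word over $\{\exists,\forall\}$ that lists the types of its branching configurations. A \emph{pattern class} is a set $\Pi\subseteq\{\exists,\forall\}^*$ that contains $\exists$ and is closed under (not necessarily contiguous) subsequences.
\end{definition}

The requirement $\exists\in\Pi$ excludes only the trivial case in which each input has at most one computation.

\subsection{Problem of Interest}

For $e\in\{\iso,\bis,\hm\}$ and a pattern class $\Pi$, let
\[
\Span^e[\Pi]=\{\spn^e_M\mid M\text{ is a bounded ATO all of whose patterns are in }\Pi\}.
\]
We ask whether every function in this class admits an FPRAS. We first identify three obstacles.

\begin{theorem}\label{th:hard}
Let $\Pi$ be a pattern class. Unless $\mathrm{RP}=\mathrm{NP}$, some function in $\Span^e[\Pi]$ has no FPRAS in each of the following cases:
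\begin{enumerate}
\item $e=\iso$ and $\forall^k\exists\forall\in\Pi$ for every $k$;
\item $e=\bis$ and $\forall^k\in\Pi$ for every $k$;
\item $e=\hm$ and $\forall\in\Pi$.
\end{enumerate}
\end{theorem}

Our main result is that there are no others.

\begin{theorem}\label{th:main}
Let $\Pi$ be a pattern class. Every function in $\Span^e[\Pi]$ admits an FPRAS in each of the following cases:
\begin{enumerate}
\item $e=\iso$ and $\forall^k\exists\forall\notin\Pi$ for some $k$;
\item $e=\bis$ and $\forall^k\notin\Pi$ for some $k$;
\item $e=\hm$ and $\forall\notin\Pi$.
\end{enumerate}
\end{theorem}

Forbidding some $\forall^k$ is the same as well-behavedness, apart from universal steps with a single successor, which are immaterial. Hence $\spn^\iso_M$ and $\spn^\bis_M$ admit an FPRAS for every well-behaved $M$.

The first frontier is also visible in the original setting of~\cite{CLPS24}. Under primary keys, a database is partitioned into blocks of facts with the same relation name and key value. An operational repair keeps every singleton block and at most one fact from each other block. The \emph{bag result} of a conjunctive query has one copy of an answer per homomorphism producing it.

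\begin{corollary}\label{cor:repairs}
Consider the number of distinct bag results of a query over the operational repairs of a database w.r.t.\ primary keys. It admits an FPRAS for queries with one atom. Unless $\mathrm{RP}=\mathrm{NP}$, it has no FPRAS for the fixed query $\mathrm{Ans}(z)\ \text{:-}\ R_1(x,y),R_2(y,v,z)$ with the single key $\mathsf{key}(R_1)=\{1\}$.
\end{corollary}

\subsection{Plan of Attack}

Item (3) of Theorem~\ref{th:main} follows from item (1): if $\forall\notin\Pi$, then all outputs are paths, and homomorphically equivalent paths are equal. For the other two items we use the following problem.

\medskip
\begin{center}
\fbox{\begin{tabular}{ll}
{\small PROBLEM} : & $\IsoA$\\
{\small INPUT} : & An NFTA $A$ and $0^n$ such that all trees in $U(A)$ have at most $n$ nodes.\\
{\small OUTPUT} : & $|U(A)|$.
\end{tabular}}
\end{center}
\medskip

\noindent The problem $\BisA[d]$ has the same input, with all arities at most $d$, and asks for $|R(s_0)|$.

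\begin{proposition}\label{pro:translate}
Let $M$ be a bounded ATO and $k\geq0$.
\begin{enumerate}
\item If no pattern of $M$ has $\forall^k\exists\forall$ as a subsequence, then $\spn^\iso_M$ reduces to $\IsoA$.
\item If no pattern of $M$ has $\forall^k$ as a subsequence, then $\spn^\bis_M$ reduces to $\BisA[d]$ for some constant $d$.
\end{enumerate}
Both reductions run in polynomial time and preserve the count.
\end{proposition}

It remains to approximate these two problems, which we do in the next two sections.

\section{Approximation up to Isomorphism}\label{sec:iso}

\begin{theorem}\label{th:iso}
$\IsoA$ admits an FPRAS.
\end{theorem}

\para{Normal Form.} We replace each state $q$ by copies $(q,h)$ for $h\in[n]$. A transition with head $(q,h)$ uses the copies $(q_j,h-1)$, and the initial state is $(s_0,n)$. We delete the states with empty language, and then the unreachable ones. If the initial state disappears, the answer is $0$. This changes neither $U(A)$ nor the bound on the arity. We may thus assume that $S$ is partitioned into \emph{layers} $S_1,\ldots,S_n$, that transitions go from $S_h$ to $S_{h-1}$, where $S_0=\emptyset$, and that each $U(q)$ is a non-empty set of trees with at most $n$ nodes.

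\para{The Pool.} Twins are the reason why a sampled tree cannot simply stand for many others: a multiset that uses it twice would stand both for pairs of equal trees and for pairs of different trees. We therefore set aside the trees that are likely to have a twin. The next lemma also covers a case needed in Section~\ref{sec:bis}.

\begin{lemma}\label{lem:pool}
Let $L=U$, or let $L=R$ and the arity be bounded by a constant. Given $K$, we can compute in time polynomial in $||A||$, $n$, and $K$ a set $P$ of trees that is closed under subtrees and satisfies, for every state $q$,
\[
L(q)\subseteq P\qquad\text{or}\qquad|L(q)\setminus P|>K.
\]
If $L=R$, then the trees of $P$ are reduced.
\end{lemma}

We call $P$ the \emph{pool}. A subtree outside the pool can be replaced in more than $K$ ways, and this makes it unlikely to have a twin.

\begin{lemma}\label{lem:twins}
Let $V'\subseteq V$ be finite sets of trees with at most $n$ nodes. Suppose that each $t\in V'$ has twins $x,x'$ such that, for at least $K'>0$ trees $u$, replacing the subtree at $x$ by $u$ gives a tree of $V$. Then $|V'|\leq n^2|V|/K'$.
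\end{lemma}

\para{Weightings.} A \emph{weighting of layer $h$} is a function $\mu:U(S_h)\setminus P\to\mathbb{R}_{\geq0}$. For $T\subseteq S_h$, let $\mu[T]=\mu(U(T)\setminus P)$, and write $\mu[q]$ for $\mu[\{q\}]$. We write $\mu\preceq\nu$ if $\mu[T]\leq\nu[T]$ for all $T\subseteq S_h$. A weighting $\mu$ of layer $h-1$ gives each tree $a\tr{\beta}\in U(S_h)$ the weight
\[
\wt_\mu(a\tr{\beta})=\prod_{u\notin P,\ \beta(u)>0}\frac{\mu(u)^{\beta(u)}}{\beta(u)!}.
\]
Trees in the pool get weight $1$. The restriction of $\wt_\mu$ to the other trees is a weighting of layer $h$, denoted $\Phi\mu$. The factorials give too little weight to trees with twins outside the pool, but such trees are rare. In exchange, we obtain the following property.

\begin{lemma}\label{lem:monotone}
If $\mu\preceq\nu$, then $\Phi\mu\preceq\Phi\nu$.
\end{lemma}

\para{A Single Transition.} Let $X$ be a finite set partitioned into $B$ and $W$, and let each $u\in W$ have a positive rational weight $\lambda_u$, given in binary. A \emph{transversal} of non-empty sets $X_1,\ldots,X_d\subseteq X$ is a multiset $\beta$ obtained by choosing one element from each $X_j$. Let
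\[
\wt(\beta)=\prod_{u\in W}\frac{\lambda_u^{\beta(u)}}{\beta(u)!}
\qquad\text{and}\qquad
Z=\sum_{\beta\text{ transversal}}\wt(\beta).
\]
Each multiset occurs once in this sum, however many choices produce it.

\begin{lemma}\label{lem:star}
The number $Z$ admits an FPRAS. Moreover, in time polynomial in the input and $1/\eta$, we can draw a transversal whose distribution is within total variation distance $\eta$ of $\wt/Z$.
\end{lemma}

Given a transition $\tau=(q,a,(q_1,\ldots,q_d))$ with $q\in S_h$ and a weighting $\mu$ of layer $h-1$, take $B=P$, let $W$ be the support of $\mu$, and set $\lambda_u=\mu(u)$ and $X_j=X\cap U(q_j)$. The trees of $U(\tau)$ with positive weight are exactly the trees $a\tr{\beta}$ with $\beta$ a transversal. So Lemma~\ref{lem:star} lets us estimate $Z_\tau=\wt_\mu(U(\tau))$ and sample from $U(\tau)$ according to $\wt_\mu$.

\para{The Procedure $\mathsf{Iso}$.} Let $K=\lceil4n^2/\epsilon\rceil$, let $P$ be the pool for $L=U$, and set
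\[
\xi=\frac{\epsilon}{4n},\qquad
N=\left\lceil 8\,|\Delta|\,(|P|+1)^2\,\xi^{-2}\,(|S|+n+4)\right\rceil.
\]
Algorithm~\ref{alg:iso} replaces $\Phi\mu_{h-1}$ by a weighting $\mu_h$ with small support. A tree that belongs to several sets $U(\tau)$ is charged to the transition of \emph{smallest} estimated weight. This keeps the contribution of each sample small relative to every union of state languages that contains it.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{An NFTA $A$ in normal form, $0^n$, and $\epsilon$}
Compute $P$, and let $\mu_0$ be the empty weighting\;
\For{$h=1,\ldots,n$}{
  For each $\tau$ with head in $S_h$, compute an estimate $\hat Z_\tau$ of $Z_\tau=\wt_{\mu_{h-1}}(U(\tau))$ with relative error $\xi/2$ and failure probability $1/(20|\Delta|)$\;
  Sort these transitions by non-decreasing $\hat Z_\tau$, and set $\mu_h:=0$\;
  \ForEach{such $\tau$ and each $i\in[N]$}{
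    Draw $t\in U(\tau)$ according to $\wt_{\mu_{h-1}}$, with $\eta=1/(20|\Delta|N)$\;
    \If{$t\notin P$ and $t\notin U(\tau')$ for all $\tau'$ before $\tau$}{$\mu_h(t):=\mu_h(t)+\hat Z_\tau/N$\;}
  }
}
\Return{$|U(s_0)\cap P|+\mu_n[s_0]$}\;
\caption{The procedure $\mathsf{Iso}$}\label{alg:iso}
\end{algorithm}

\begin{lemma}\label{lem:procedure}
$\mathsf{Iso}$ can be implemented in time polynomial in $||A||$, $n$, and $1/\epsilon$, so that it returns a value in $(1\pm\epsilon)|U(A)|$ with probability at least $3/4$.
\end{lemma}

Theorem~\ref{th:iso} follows.

\section{Approximation up to Bisimilarity}\label{sec:bis}

\begin{theorem}\label{th:bis}
For every fixed $d$, $\BisA[d]$ admits an FPRAS.
\end{theorem}

Taking the reduct merges siblings, and a small automaton cannot in general test two subtrees for equality. It can, however, recognize the trees of a pool. We construct an automaton that performs only the merges of pool trees, and show that the remaining merges hardly affect the count.

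Let $A$ be in normal form, and let $P$ be the pool for $L=R$ and $K=\lceil8n^2/\epsilon\rceil$. Since $P$ is closed under subtrees, the sets $R(q)\cap P$ can be computed bottom-up by trying all tuples of at most $d$ pool trees.

\para{The Automaton $A^\circ$.} There is a state $[p]$ for each $p\in P$ and a state $q^\circ$ for each $q\in S$. The initial state is $s_0^\circ$. For $p=a\tr{p_1,\ldots,p_r}$, the only transition with head $[p]$ is $([p],a,([p_1],\ldots,[p_r]))$.

Now take a transition $(q,a,(q_1,\ldots,q_r))$ of $A$, a set $J\subseteq[r]$, and trees $p_j\in R(q_j)\cap P$ for $j\notin J$. We add a transition with head $q^\circ$ and label $a$. Its children are $q_j^\circ$ for each $j\in J$, and one state $[p]$ for each \emph{distinct} tree $p$ among the $p_j$. We omit this transition if $J=\emptyset$ and the tree it produces is in $P$. As $d$ is fixed, the construction takes polynomial time.

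\begin{lemma}\label{lem:circ}
The trees of $U(A^\circ)$ have at most $n$ nodes, and
\[
(1-\epsilon/4)\,|R(s_0)\setminus P|\ \leq\ |U(A^\circ)|\ \leq\ (1-\epsilon/4)^{-1}\,|R(s_0)\setminus P|.
\]
\end{lemma}

To obtain Theorem~\ref{th:bis}, estimate $|U(A^\circ)|$ with relative error $\epsilon/4$ by Theorem~\ref{th:iso}, and add $|R(s_0)\cap P|$. Together with Proposition~\ref{pro:translate}, this completes the proof of Theorem~\ref{th:main}.

\section{Concluding Remark}

Theorem~\ref{th:iso} counts all the trees of an automaton whose trees are small, which is what machines require. For fixed arity, it also counts the non-isomorphic trees of size exactly $n$ accepted by an arbitrary NFTA, since sizes can be stored in the states. For unbounded arity, a transition can distribute the size among its children in superpolynomially many ways. We do not know whether the trees of a prescribed size can be counted approximately in that case.

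\appendix

\section{Proof of Theorem~\ref{th:hard}}\label{app:hard}

In each case an FPRAS would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{RP}=\mathrm{NP}$. The machines below reject malformed inputs, and implement deterministic steps by existential configurations with one successor. They are clearly bounded.

\subsection{Item (1)}

For some $\gamma>0$, it is NP-hard to approximate the size $\mathsf{opt}$ of a maximum cut of a cubic graph with relative error $\gamma$~\cite{BeKa99}. Fix an integer $c\geq2$ with $6/\log_2c<\gamma$.

On a cubic graph $G$ with $m$ edges, the machine $M$ branches universally over the vertices. For a vertex with incident edges $e_1,e_2,e_3$, it chooses
\[
(s,j_1,j_2,j_3)\in\{0,1\}\times\{0,\ldots,c-1\}^3
\]
in one existential step, and stores the choice in its finite control. If $j_1+j_2+j_3=0$, it accepts. Otherwise it splits into $j_1+j_2+j_3$ branches in one universal step. Of these, $j_i$ output a leaf labeled $(e_i,s)$, for $i\in[3]$, and all accept. Every pattern is a subsequence of some $\forall^k\exists\forall$.

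An output is determined by the multiplicities of its leaf labels. Fix the sides $s$ of all vertices, and suppose that they cut $r$ edges. The two endpoints of an edge $e$ produce $c^2$ different multisets if $e$ is cut, and $2c-1$ otherwise. Different edges use different labels and independent choices. So these sides yield between $c^{m+r}$ and $2^mc^{m+r}$ outputs. Since $G$ has at most $m$ vertices,
\[
c^{m+\mathsf{opt}}\ \leq\ \spn^\iso_M(G)\ \leq\ 4^m\,c^{m+\mathsf{opt}}.
\]
If $Y$ approximates $\spn^\iso_M(G)$ even within a factor $2^m$, then $\log_cY-m$ differs from $\mathsf{opt}$ by at most $3m/\log_2c$. As $\mathsf{opt}\geq m/2$, the relative error is less than $\gamma$.

\subsection{Item (2)}

Counting independent sets, or equivalently vertex covers, has no FPRAS unless $\mathrm{RP}=\mathrm{NP}$~\cite{DGGJ04}. We may assume that the graph has no isolated vertices, since each contributes a factor $2$.

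The machine universally creates two branches for each edge $\{u,v\}$. Each branch outputs a node labeled $\#$, and then chooses existentially whether its only child is labeled $u$ or $v$. The patterns are $\exists$ and words $\forall^k$. The reduct of an output determines, and is determined by, the set of chosen vertices. This set is a vertex cover. Conversely, every vertex cover arises by letting the two branches of each edge choose its one or two endpoints in the cover. Hence $\spn^\bis_M$ counts the vertex covers.

\subsection{Item (3)}

Let $\varphi$ be a CNF formula with $r$ variables and $2^\ell$ clauses, none of them a tautology. For non-empty sets $Y_1,\ldots,Y_r\subseteq\{0,1\}$, the \emph{comb} of $(Y_i)$ is a path of $r$ nodes labeled $s$, whose $i$-th node has an additional child labeled $?$. Below that child there is one leaf for each element of $Y_i$, labeled by that element. The comb of $(Y_i)$ maps to the comb of $(Y'_i)$ iff $Y_i\subseteq Y'_i$ for all $i$.

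The comb of an assignment $\sigma$ has $Y_i=\{\sigma(i)\}$. In the comb of a clause, $Y_i$ consists of the values of variable $i$ that make no literal of the clause true. So the comb of $\sigma$ maps to that of a clause iff $\sigma$ falsifies the clause.

The root of the tree $O_\sigma$ has two subtrees. The first is a complete binary tree of depth $\ell$, labeled $\#$, with the comb of the $j$-th clause attached below its $j$-th leaf. The second is a path of $\ell+1$ nodes labeled $\#$, with the comb of $\sigma$ attached below it. A machine can output exactly the trees $O_\sigma$ with at most one branching step per segment: a universal step at each node with two children, and an existential step at each node $?$ of the last comb.

A homomorphism preserves depth, so it maps the comb of $\sigma$ into a single comb. Therefore $O_\sigma\to O_{\sigma'}$ iff $\sigma$ falsifies $\varphi$ or $\sigma=\sigma'$. The falsifying assignments, of which there is at least one, give one equivalence class, and each satisfying assignment gives a class of its own. Thus $\spn^\hm_M(\varphi)$ is one more than the number of satisfying assignments. An estimate with relative error $1/4$ decides satisfiability.

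\section{Proof of Proposition~\ref{pro:translate}}\label{app:translate}

Fix an input $w$. Let $n_0$ bound the size of the computations, let $c_w$ be the number of configurations within the space bound, and let the constant $b$ bound the number of successors. Both $n_0$ and $c_w$ are polynomial in $|w|$.

We compute, by a least fixed point, the configurations within the space bound from which an accepting computation starts. We keep those reachable from the initial configuration through such configurations. If none is kept, there is no valid output. Otherwise, let $G$ be the successor graph on the kept configurations. Every path of $G$ occurs in an accepting computation on $w$, so $G$ is acyclic and obeys the restriction on patterns. Let $F(C)$ be the set of forests, that is, multisets of trees, output by accepting computations that start at $C$.

\para{Tuples of Children.} Call $C$ \emph{simple} if it is labeling, or if no segment of $G$ starting at $C$ has $\forall$ in its pattern. In the first case, $F(C)$ consists of single trees. For non-labeling simple $C$, the set $F(C)$ is the union of the sets $F(C')$ over the labeling $C'$ reachable through non-labeling configurations, possibly together with the empty forest. All these conditions can be tested by reachability.

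We define sets $E(C)$ and $E'(C)$ of tuples of simple configurations, bottom-up. Let $E'(C)=\{(C)\}$ if $C$ is simple, and $E'(C)=E(C)$ otherwise. If $C$ is accepting, then $E(C)=\{()\}$. If $C$ is existential, then $E(C)$ is the union of the sets $E'(C')$ over its successors in $G$. If $C$ is universal, then $E(C)$ consists of the concatenations of one tuple from each of these sets, in a fixed order. By induction, the forests output strictly below $C$ are exactly the sums $\beta_1+\cdots+\beta_d$ with $(C_1,\ldots,C_d)\in E(C)$ and $\beta_j\in F(C_j)$. The entries of a tuple occur at distinct nodes of one computation, so $d\leq n_0$.

\para{The Number of Tuples.} Say that $C$ has \emph{level} $i$ if it is simple, or if no segment starting at $C$ has $\forall^i\exists\forall$ as a subsequence of its pattern. Under either hypothesis of the proposition, all configurations have level $k$. Let $e_i$ be the maximum of $|E'(C)|$ over the configurations of level $i$.

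A non-simple configuration of level $0$ cannot be branching and existential, and its successors have level $0$. By induction on $G$, it follows that $e_0=1$. Let $i\geq1$, and let $C$ have level $i$. Unfolding existential and non-branching steps writes $E'(C)$ as a union of at most $c_w$ sets $E'(C')$. Here $C'$ is either simple, or a non-simple branching universal configuration of level $i$. In the latter case, its successors have level $i-1$. Hence $e_i\leq c_w\,e_{i-1}^{\,b}$. Since $k$ and $b$ are constants, $e_k$ is polynomial, and so is $|E(C)|\leq b\,e_k^{\,b}$.

\para{The Automaton.} We first allow \emph{optional} positions in transitions, which may be left without a child. The states are the simple configurations, and the initial state is the initial configuration. For a labeling $C'$ with label $z$ and a tuple $\bar C\in E(C')$, we add $(C',z,\bar C)$. We also add $(C,z,\bar C)$ for each non-labeling simple $C$ that reaches $C'$ through non-labeling configurations. A position holding $C_j$ is optional if $F(C_j)$ contains the empty forest. This automaton accepts exactly the valid outputs.

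For item (2), the arities are at most $b^k$. We replace each transition by its constantly many variants without optional positions.

For item (1), let $D$ be the maximum arity and $\bot$ a new label. We extend each transition to arity $D$ with a state that accepts only the leaf $\bot$. In an optional position, we replace $q$ by a new state that has the extended transitions of $q$ and also accepts the leaf $\bot$. The accepted trees are now the valid outputs in which each node with $j$ children has received $D-j$ additional leaves $\bot$. This padding is injective, and the padded trees have at most $n_0(D+1)$ nodes.

\section{Proofs of Lemmas~\ref{lem:pool}, \ref{lem:twins}, and~\ref{lem:monotone}}

\subsection{Lemma~\ref{lem:pool}}

We first show that, given $m$, we can list $\min(m,|L(q)|)$ distinct trees of every $L(q)$ in time polynomial in $||A||$, $n$, and $m$. We proceed layer by layer.

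Let $L=U$. For a transition $(q,a,(q_1,\ldots,q_d))$, start with the list containing the empty multiset. For $j=1,\ldots,d$, add each listed tree of $U(q_j)$ to each multiset of the current list, remove duplicates, and keep at most $m$ results. All lists are non-empty, and addition of multisets is injective in each argument. So every list is complete or has $m$ entries. The same holds after taking the union over the transitions with head $q$ and truncating.

Let $L=R$, with arities at most $d$. In layer $h$ we keep up to $m_h=m+d(n-h)$ trees per state, obtained by trying all tuples of listed children. Suppose that some child list is incomplete, so that it has $m_h+d$ entries. After fixing the other children, at least $m_h$ of these entries differ from all of them, and they give distinct reducts. So every list is complete or has $m_h\geq m$ entries.

Now start with $P=\emptyset$. While some $q$ satisfies $1\leq|L(q)\setminus P|\leq K$, add the trees of $L(q)\setminus P$ and all their subtrees to $P$. Listing with $m=|P|+K+1$ tests this condition and finds the trees. Each state is chosen at most once, so $|P|\leq Kn|S|$ throughout. Finally, subtrees of reduced trees are reduced.

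\subsection{Lemma~\ref{lem:twins}}

Fix $x$ and $x'$ for each $t\in V'$. Map a pair $(t,u)$ to the tree obtained by the replacement, with the nodes $x$ and $x'$ marked, in this order. The image determines $u$, which is the subtree at $x$. It also determines $t$, which is recovered by copying the subtree at $x'$ to $x$. There are at least $K'|V'|$ pairs and at most $n^2|V|$ images.

\subsection{Lemma~\ref{lem:monotone}}

Let $\mu$ and $\nu$ be weightings of layer $h-1$, and let $T\subseteq S_h$. A tree with a child outside $P$ is itself outside $P$. A multiset $\gamma$ of size $r$ has $r!/\prod_u\gamma(u)!$ orderings. Therefore
\[
(\Phi\mu)[T]\ =\ c_T+\sum_{a,\alpha}\ \sum_{r\geq1}\frac{1}{r!}\sum_{u_1,\ldots,u_r}
\mathbf{1}\big[a\tr{\alpha+u_1+\cdots+u_r}\in U(T)\big]\prod_{i=1}^r\mu(u_i).
\]
Here $\alpha$ ranges over multisets of pool trees, the $u_i$ range over $U(S_{h-1})\setminus P$, and $c_T$ is the number of trees in $U(T)\setminus P$ all of whose children are in $P$.

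Fix $a$, $\alpha$, and all of $u_1,\ldots,u_r$ except $u_i$. Let $T'$ consist of the states $q_j$ for which there is a transition $(q,a,(q_1,\ldots,q_d))$ with $q\in T$ whose positions other than $j$ can be matched bijectively to the fixed children. The indicator equals $1$ iff $u_i\in U(T')$. So the sum over $u_i$ contributes the factor $\mu[T']\leq\nu[T']$. Replacing $\mu$ by $\nu$ in one coordinate at a time proves the claim.

\section{Proof of Lemma~\ref{lem:star}}

The case $d=0$ is trivial, so let $d\geq1$. Let $\Gamma$ be the bipartite graph on $\{0,\ldots,d\}$ and $X$ in which $0$ is adjacent to all of $X$, and $j\in[d]$ is adjacent to $X_j$. Let $e_1,\ldots,e_d$ be the unit vectors of $\mathbb{R}^d$, and let $e_0=0$. For $y\in\mathbb{R}_{\geq0}^X$ and a connected spanning subgraph $\Theta$ of $\Gamma$, consider the Minkowski sum
\[
Q_\Theta(y)=\sum_{u\in X}y_u\cdot\mathrm{conv}\{e_j\mid j\text{ is adjacent to }u\text{ in }\Theta\}.
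\]
A \emph{flow} for $(x,y)$ is a non-negative function on the edges of $\Gamma$ with sum $y_u$ at each $u\in X$ and sum $x_j$ at each $j\in[d]$. The sum at $0$ is then determined. Note that $x\in Q_\Theta(y)$ iff some flow for $(x,y)$ is supported in $\Theta$.

We use two known results. The first is Postnikov's volume formula~\cite[Theorem 9.3]{Pos09}. For $\Gamma$ it reads
\begin{equation}\label{eq:post}
\vol\,Q_\Gamma(y)=\sum_\beta\ \prod_{u\in X}\frac{y_u^{\beta(u)}}{\beta(u)!},
\end{equation}
where $\beta$ ranges over the multisets of size $d$ such that every non-empty $Y\subseteq X$ has at least $\beta(Y)+1$ neighbors. One of these neighbors is always $0$. So, by Hall's theorem, these multisets are exactly the transversals.

The second is that the volume of a bounded polytope, given as a coordinate projection of the solutions of a rational system of linear inequalities, admits an FPRAS~\cite{DFK91}. Linear programming supplies the membership oracle, the test for zero volume, and the inner and outer balls that this algorithm requires~\cite{GLS88}.

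\para{From Points to Transversals.} We need an effective form of the mixed subdivision behind~\eqref{eq:post}. Give the $i$-th edge of $\Gamma$ the cost $2^i$. Call $(x,y)$ \emph{generic} if $x(J)\neq y(Y)$ for all $J\subseteq[d]$ and $Y\subseteq X$ that are not both empty.

Let $(x,y)$ be generic with $x\in Q_\Gamma(y)$. The support of every flow is connected and spanning, since a component $J\cup Y$ avoiding $0$ would give $x(J)=y(Y)$. The support of a minimum-cost flow is acyclic, since the alternating sum of the costs around a cycle is non-zero. The average of two minimum-cost flows is another one, and a flow supported in a given tree is unique. Hence there is exactly one minimum-cost flow, and its support is a spanning tree $\Theta(x,y)$.

Call a spanning tree $\Theta$ \emph{cheap} if there are potentials $p$ with $p_j+p_u\leq\mathrm{cost}(j,u)$ on all edges, and with equality on $\Theta$. This does not depend on $(x,y)$. By complementary slackness, $\Theta(x,y)=\Theta$ iff $\Theta$ is cheap and $x\in Q_\Theta(y)$. Thus, for $y>0$, the sets $Q_\Theta(y)$ with $\Theta$ cheap partition $Q_\Gamma(y)$ up to a null set.

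Root a spanning tree $\Theta$ at $0$, and let $\beta_\Theta(u)$ be the number of children of $u\in X$. Each $j\in[d]$ has its parent in $X_j$, so $\beta_\Theta$ is a transversal. Let $g_j$ be the flow on the edge from $j$ to its parent. For fixed $y$, the vector $g$ determines the flow on $\Theta$. It ranges over the product of the simplices given by $g\geq0$ and $\sum_{j\text{ child of }u}g_j\leq y_u$. Moreover, $x_j$ is $g_j$ plus an affine function of the values of $g$ at the grandchildren of $j$. So $g\mapsto x$ has determinant $1$, and
\begin{equation}\label{eq:cell}
\vol\,Q_\Theta(y)=\prod_{u\in X}\frac{y_u^{\beta_\Theta(u)}}{\beta_\Theta(u)!}.
\end{equation}
Sum~\eqref{eq:cell} over the cheap trees and compare coefficients with~\eqref{eq:post}. This shows that $\Theta\mapsto\beta_\Theta$ is a bijection from the cheap trees to the transversals.

\para{Counting.} We must remove the factorials for $u\in B$. Integrating against $e^{-y(B)}$ would do so, and we approximate this density by adding dimensions. Assume $\eta\leq1/2$, and let $D=\lceil(|B|+d)^2/\eta\rceil$. Fix $y_u=\lambda_u$ for $u\in W$, and define
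\[
\mathcal{K}=\left\{(x,(y_u)_{u\in B},z)\in\mathbb{R}^d\times\mathbb{R}^B_{\geq0}\times\mathbb{R}^D_{\geq0}\ \middle|\ x\in Q_\Gamma(y),\ \ z_i\leq1-\frac{y(B)}{D}\text{ for }i\in[D]\right\}.
\]
With the flow as additional variables, $\mathcal{K}$ is a bounded projection of a linear system of polynomial size. Let $\mathcal{K}_\beta$ be the set of its generic points with $\beta_{\Theta(x,y)}=\beta$, and let $r=|B|+\beta(B)$. By~\eqref{eq:cell} and the Dirichlet integral,
\[
\vol\,\mathcal{K}_\beta
=\wt(\beta)\int_{\substack{y_u\geq0\ (u\in B)\\ y(B)\leq D}}\ \prod_{u\in B}\frac{y_u^{\beta(u)}}{\beta(u)!}\left(1-\frac{y(B)}{D}\right)^{D}dy
=\wt(\beta)\,\frac{D^r\,D!}{(D+r)!}.
\]
The last fraction is $\prod_{i=1}^r(1+i/D)^{-1}$, which lies in $[1-r^2/D,1]\subseteq[1-\eta,1]$. Hence $(1-\eta)Z\leq\vol\,\mathcal{K}\leq Z$, and the volume algorithm gives an FPRAS for $Z$. Also, the transversal of a uniform point of $\mathcal{K}$ is within distance $\eta$ of $\wt/Z$.

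\para{Sampling.} It remains to imitate a uniform point with finitely many bits. Let $m=d+|B|+D$, and let $H$ be an integer of polynomial length with $\mathcal{K}\subseteq[0,H]^m$. We halve this box $\ell$ times in each coordinate. At each step, we estimate the volume of $\mathcal{K}$ in both halves, with relative error and failure probability $\eta/(m\ell)$, and choose a half in proportion to the estimates. The final cube is distributed within $O(\eta)$ of the cube containing a uniform point of $\mathcal{K}$. By linear programming, we find a point of $\mathcal{K}$ in this cube and a minimum-cost flow for it. If the support is a spanning tree $\Theta$, we return $\beta_\Theta$. If any step fails, we return a fixed transversal.

The solution of the flow equations on a spanning tree has values of the form $\pm(x(J)-y(Y))$, as one sees by deleting an edge. So if a cube meets none of the sets $\{x(J)=y(Y)\}$ that define genericity, then $\Theta(x,y)$ is constant on its intersection with $\mathcal{K}$. There are fewer than $2^{d+|X|}$ such sets, and each is empty or a hyperplane whose normal has entries in $\{0,\pm1\}$. The cubes that meet them have total volume at most $2^{d+|X|}\cdot2m\,2^{-\ell}H^m$. On the other hand, $\vol\,\mathcal{K}\geq\lambda^d/(2\,d!)$, where $\lambda$ is the minimum of $1$ and all the weights. So a polynomial $\ell$ makes the probability of these cubes at most $\eta$. The total error is $O(\eta)$, and rescaling $\eta$ completes the proof.

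\section{Proof of Lemma~\ref{lem:procedure}}

\para{Two Reference Weightings.} Let $\omega_0^-$ and $\omega_0^+$ be empty, and let $\omega_h^\pm=(1\pm\xi)\,\Phi\omega_{h-1}^\pm$. Unfolding the definition, $\omega_h^\pm(t)$ has one factor $1\pm\xi$ for each node of $t$ whose subtree is outside $P$. Its other factors are inverse factorials, and all of them are $1$ unless $t$ has twins with subtree outside $P$.

Fix $q\in S_h$ and let $V=U(q)\setminus P$. Suppose that $t\in V$ has twins $x,x'$ with subtree outside $P$, and let $q'$ be the state of $x$ in a run. Then $U(q')\not\subseteq P$, so $|U(q')\setminus P|>K$. Putting any tree of $U(q')\setminus P$ at $x$ gives a tree of $V$, because $P$ is closed under subtrees. By Lemma~\ref{lem:twins}, such trees $t$ form a fraction at most $n^2/K\leq\epsilon/4$ of $V$. Since $(1-\xi)^n\geq1-\epsilon/4$ and $(1+\xi)^n\leq1+\epsilon$, we get
\begin{equation}\label{eq:ref}
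\omega_h^-[q]\geq(1-\epsilon/2)\,|U(q)\setminus P|
\qquad\text{and}\qquad
\omega_h^+[q]\leq(1+\epsilon)\,|U(q)\setminus P|.
\end{equation}
In particular, $\omega_h^-[q]\geq1$ whenever $U(q)\not\subseteq P$. By~\eqref{eq:ref}, the returned value is accurate provided that, for all $h$,
\begin{equation}\label{eq:inv}
\omega_h^-\ \preceq\ \mu_h\ \preceq\ \omega_h^+.
\end{equation}

\para{Maintaining the Invariant.} There are $|\Delta|$ estimates and $|\Delta|N$ draws. At a total cost of $1/10$ in probability, we may assume that all estimates are accurate and, by coupling, that all draws are exact.

Suppose that~\eqref{eq:inv} holds for $h-1$, and condition on $\mu_{h-1}$ and the estimates of layer $h$. Fix $T\subseteq S_h$, and let $F=(\Phi\mu_{h-1})[T]$. If $U(T)\subseteq P$, then $\mu_h[T]=F=0$. Otherwise, Lemma~\ref{lem:monotone} gives $F\geq\omega_h^-[T]\geq1$.

A tree $t\in U(T)\setminus P$ is kept only when it is drawn from the first transition $\tau$ with $t\in U(\tau)$. So the expectation of $\mu_h(t)$ is $\wt_{\mu_{h-1}}(t)\,\hat Z_\tau/Z_\tau$, and that of $\mu_h[T]$ lies in $(1\pm\xi/2)F$. Moreover, $t\in U(\tau')$ for some $\tau'$ with head in $T$, and $\tau'$ is not before $\tau$. Since $U(\tau')\subseteq U(T)$ and pool trees have weight $1$,
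\[
\hat Z_\tau\ \leq\ \hat Z_{\tau'}\ \leq\ 2Z_{\tau'}\ \leq\ 2(F+|P|)\ \leq\ 2(|P|+1)F.
\]
Thus $\mu_h[T]$ is a sum of at most $|\Delta|N$ independent variables with values in $[0,2(|P|+1)F/N]$. By Hoeffding's inequality, it deviates from its expectation by more than $\xi F/2$ with probability at most
\[
2\exp\left(-\frac{\xi^2N}{8\,|\Delta|\,(|P|+1)^2}\right)\ \leq\ 2e^{-|S|-n-4}.
\]
If this happens for no $T$, then $(1-\xi)\Phi\mu_{h-1}\preceq\mu_h\preceq(1+\xi)\Phi\mu_{h-1}$, and Lemma~\ref{lem:monotone} gives~\eqref{eq:inv} for $h$. A union bound over all sets $T$ and all layers costs at most $2ne^{-n-4}<1/20$. So the success probability exceeds $3/4$.

\para{Running Time.} Each $\mu_h$ is supported on at most $|\Delta|N$ trees with at most $n$ nodes. We must also check that the lengths of the weights do not grow from layer to layer. Assume~\eqref{eq:inv} for $h-1$, and consider the instance of Lemma~\ref{lem:star} for a transition $\tau$ of arity $d$ with head $q\in S_h$. Put $\lambda_u=1$ for $u\in P$. Then $\lambda(X_j)\geq1$ for each $j$, and in particular $X_j\neq\emptyset$. A multiset $\beta$ has $d!/\prod_u\beta(u)!$ orderings, so
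\[
1\ \leq\ \prod_{j\in[d]}\lambda(X_j)\ \leq\ d!\,Z_\tau .
\]
On the other hand, Lemma~\ref{lem:monotone} and~\eqref{eq:ref} give $Z_\tau\leq|P|+2|U(q)|\leq|P|+2(|\Delta|+1)^n$. As $d<n$, the estimates can be rounded, within their permitted error, to dyadic numbers of one fixed polynomial length. This bounds the running time by a polynomial as long as the estimates are accurate and~\eqref{eq:inv} holds. We stop and return $0$ if this bound is exceeded or some $X_j$ is empty.

\section{Proof of Lemma~\ref{lem:circ}}

The \emph{value} of a node in a run of $A$ is the reduct of its subtree, and the value of the run is that of its root. A run is \emph{clean} if no two siblings have the same value outside $P$. Let $V_q=R(q)\setminus P$, and let $V_q^*\subseteq V_q$ consist of the trees that are values of clean runs from $q$.

\para{Most Reducts Have a Clean Run.} We show that
\begin{equation}\label{eq:clean}
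|V_q^*|\geq(1-\epsilon/4)\,|V_q|.
\end{equation}
For each $t\in V_q\setminus V_q^*$, fix a run with value $t$. Choose siblings $x,x'$ of minimum depth that have the same value outside $P$. The proper ancestors of $x$ have values outside $P$, since $P$ is closed under subtrees. By minimality, none of them shares its value with a sibling.

The state $q'$ of $x$ satisfies $|V_{q'}|>K$. For $u\in V_{q'}$, replace the run at $x$ by one with value $u$, and let $t_u\in V_q$ be the value of the new run. Call $u$ \emph{safe} if, in the new run, no node on the path from $x$ to the root shares its value with a sibling.

At most $n$ trees $u$ are unsafe. Indeed, for an unsafe $u$, take the lowest node $z$ on the path that shares its value with a sibling $z'$. Below $z$, each node on the path has a value different from those of its siblings, which do not depend on $u$. So its value can be recovered from the value of its parent. Hence $u$ is determined by the value of $z$, and thus by the node $z'$.

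Let $u$ be safe. The parent of $x$ keeps all its old child values, because $x'$ is unchanged, and gains the new child value $u$. The higher nodes on the path are merged with no sibling, either before or after the replacement. Therefore $t_u$ is obtained from $t$ by attaching $u$ below one node. The tree $t_u$, with the root of the attached copy marked, determines both $t$ and $u$. It follows that $(K-n)\,|V_q\setminus V_q^*|\leq n\,|V_q|$. Since $n/(K-n)\leq\epsilon/4$, this proves~\eqref{eq:clean}.

\para{The Trees of $A^\circ$.} Two facts follow by induction on the layer of $q$.
\begin{enumerate}
\item[(a)] Each $t\in U(q^\circ)$ is bisimilar to a tree of $U(q)$ with at least as many nodes, and $\red(t)\in V_q$. For the first part, restore the omitted copies of the $p_j$, replace each $p_j$ by a tree of $U(q_j)$ with that reduct, and apply induction to the positions in $J$. For the second, either $J\neq\emptyset$ and $\red(t)$ has a child outside $P$, or $J=\emptyset$ and $t=\red(t)\notin P$ by construction.
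\item[(b)] $V_q^*\subseteq U(q^\circ)$. Given a clean run, let $J$ be the positions at the root whose values are outside $P$. These values are pairwise distinct and come from clean runs, so the corresponding transition of $A^\circ$ produces the value of the run.
\end{enumerate}
Fact (a) gives the bound on the number of nodes. Fact (b) and~\eqref{eq:clean} give the lower bound of the lemma. Together, they also show that a non-empty $U(q^\circ)$ has at least $K/2$ trees: by (a), $V_q\neq\emptyset$, and so $|V_q|>K$.

For the upper bound, consider twins in a tree of $U(A^\circ)$, and fix a run. Their parent does not have a state $[p]$, since pool trees are reduced. The twins cannot both have states of the form $[p]$, since a transition with head $q^\circ$ uses each pool tree at most once. So one of them has a state $q^\circ$, and its subtree can be replaced in at least $K/2$ ways. By Lemma~\ref{lem:twins}, a fraction at most $2n^2/K\leq\epsilon/4$ of $U(A^\circ)$ is not reduced. By (a), the reduced trees of $U(A^\circ)$ belong to $V_{s_0}$. Hence $(1-\epsilon/4)|U(A^\circ)|\leq|V_{s_0}|$.

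\section{Proof of Corollary~\ref{cor:repairs}}

For a query with one atom, each fact produces at most one answer. Take an automaton with one transition at the root, which has a position for each block. That position accepts the leaves labeled by the answers that the facts of the block produce. It is optional unless the block consists of a single fact that produces an answer. The accepted trees are in bijection with the bag results. We remove the optional positions by the padding of Appendix~\ref{app:translate}, and apply Theorem~\ref{th:iso}.

For the lower bound, take a cubic graph $G$ and the machine $M$ for item (1) in Appendix~\ref{app:hard}. For each vertex $x$ with incident edges $e_1,e_2,e_3$, and each choice $(s,j_1,j_2,j_3)$ of $M$, let $y=(x,s,j_1,j_2,j_3)$. Add the fact $R_1(x,y)$, and the facts $R_2(y,v,(e_i,s))$ for $i\in[3]$ and $1\leq v\leq j_i$. A repair keeps all the $R_2$-facts and at most one choice per vertex. Keeping no choice has the same effect on the result as $j_1=j_2=j_3=0$. So the bag results are exactly the multisets of leaf labels of the valid outputs of $M$, and their number is $\spn^\iso_M(G)$.

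\end{document}
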